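\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\so}{\mathsf o}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}

\title{Randomized Tests Accurate to All Orders for Linear Regressions with Many Covariates under a Leave-Two-Out Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurate a test can be in a linear regression with many covariates and independent, heteroskedastic, possibly skewed errors, if it must agree with the $t$-test in large samples. Suppose that the errors are subexponential, the regression function is bounded, the score is nondegenerate and evenly spread over the observations, and the controls satisfy a leave-two-out condition. We construct a randomized $p$-value that is within $n^{-c}$ of the usual one with probability tending to one, and whose null distribution is within $\exp(-n^c)$ of uniform. The leave-two-out condition cannot be replaced by the customary leave-one-out condition. In a matched-pairs design satisfying the latter, every test asymptotically equivalent to the $t$-test has a worst-case error in rejection probability of order at least $n^{-1/2}$ (one-sided) or $n^{-1}$ (two-sided). The constant $c>0$ is small, and the construction is an existence result rather than a proposal for small samples.
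\end{abstract}

\section{Introduction}

Applied researchers often control for a number of covariates, $q_n$, that is a sizeable fraction of the sample size $n$. First-order inference under heteroskedasticity is by now available in this setting. Cattaneo, Jansson and Newey (2018) give a variance estimator that is consistent when the leverages are bounded by a constant below one half. Jochmans (2022) shows that a cross-fit estimator, closely related to that of Kline, Saggio and S{\o}lvsten (2020), only needs leverages bounded away from one and a bound on the regression function. Li (2025) builds a wild bootstrap on the cross-fit estimator, establishes first-order validity, and reports simulations in which it controls size much better than normal critical values.

The theoretical case for a bootstrap, however, rests on asymptotic refinements. In classical problems, normal critical values give an error in rejection probability of order $n^{-1/2}$ for one-sided tests and $n^{-1}$ for two-sided tests, and the bootstrap reduces these orders (Hall, 1992). With identically distributed data in fixed dimension, iterating it reduces them further (Beran, 1988; Hall and Martin, 1988). Higher-order results for heterogeneous errors include Liu (1988), Mammen (1993), Djogbenou, MacKinnon and Nielsen (2019), and Gafarov and Ura (2026). They do not address $q_n/n\nrightarrow0$, where standard resampling can fail even to first order (El Karoui and Purdom, 2018). Finite-sample tests exist for exchangeable errors (Lei and Bickel, 2021) and, at the price of being conservative, for bounded outcomes (Gossner and Schlag, 2013). We know of no published result that says whether any refinement is possible with both heteroskedasticity and $q_n/n\nrightarrow0$.

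In this paper we show that the answer turns on the effect of deleting two observations. We assume subexponential errors, a bounded or slowly growing regression function, and a nondegenerate score that is evenly spread over the sample. If the controls also satisfy a leave-two-out condition, refinements of all orders are possible at once. A randomized test that agrees with the $t$-test with probability tending to one has error at most $\exp(-n^c)$ (Theorem \ref{th:upper}). Each error may have its own distribution, and no symmetry or Cram\'er condition is needed. The leave-two-out condition holds under the leverage bound of Cattaneo, Jansson and Newey (2018), for Gaussian controls with $\limsup q_n/n<1$, and for one-way fixed effects with any group sizes.

If only the leave-one-out condition of Jochmans (2022) and Li (2025) is imposed, no refinement can be guaranteed. In a matched-pairs design, no test that is asymptotically equivalent to the $t$-test, randomized or not, improves uniformly on the orders $n^{-1/2}$ and $n^{-1}$ (Theorem \ref{th:lower}).

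We do not use Edgeworth expansions. Our starting point is that the cross-fit variance estimator is the first term of an exact identity, which turns any polynomial in the outcomes into a statistic with null mean zero.

\section{Model and Setup}

Let
\[
y_i=x_i\beta+w_i'\gamma+u_i,\qquad i=1,\dots,n,
\]
where $x_i$ is scalar and $w_i$ has dimension $q_n$. The regressors are fixed, or conditioned upon. We test $H_0:\beta=\beta_0$. After subtracting $x_i\beta_0$ from $y_i$, we may take $\beta_0=0$.

Let $W$ have rows $w_i'$, and let $M$ be the orthogonal projection onto $\{a\in\mathbb R^n:W'a=0\}$. The leverage of observation $i$ is $1-M_{ii}$, and $M_{JJ}$ is the principal submatrix indexed by a set $J$. Writing $|\cdot|$ for the Euclidean norm, assume $Mx\neq0$ and put $v=Mx/|Mx|$, $\tilde u=My$ and $\mu=W\gamma$. The score, its null-imposed cross-fit variance estimator, and the $t$-ratio are
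\[
S=v'y,\qquad Q=\sum_{i=1}^n v_i^2\,\frac{y_i\tilde u_i}{M_{ii}},\qquad t_n=\frac{S}{\sqrt Q}.
\]
If $M_{ii}=0$ then $v_i=0$, and we read $v_i/M_{ii}$ as zero. If $Q\le0$ we set $t_n=0$. Up to normalization, $Q$ is the quantity $\acute\Sigma_n(0)$ in the adjustment factor of Li (2025). Under $H_0$, with independent mean-zero errors, it is unbiased for
\[
\sigma^2=\mathrm{Var}(S)=\sum_{i=1}^n v_i^2E[u_i^2].
\]
Let $\Phi$ and $\phi$ be the standard normal cdf and density. The usual one- and two-sided $p$-values are functions of $\Phi(t_n)$. We will perturb $\Phi(t_n)$ slightly so that it becomes almost exactly uniform.

\section{Leave-Out Calibration Procedure}\label{sec:proc}

Choose an integer $k\ge1$, the largest number of observations to be deleted at once. Set
\[
N=\lfloor n^{1/3000}\rfloor,\qquad d=N^{30},\qquad A=N^{16},\qquad \mathcal R=[-A,A]\times[1/N,N],
\]
and write $\|p\|$ for the supremum of a function $p(s,\tau)$ in absolute value on $\mathcal R$. The exponents are chosen to simplify the proofs. Fix a smooth nondecreasing $\psi$ with $\psi(s)=0$ for $s\le-1/2$ and $\psi(s)+\psi(-s)=1$. For $0<j<N$, let
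\[
\psi_j(t)=\psi(j-N\Phi(t)).
\]
This is a smoothed indicator of $\Phi(t)\le j/N$, and its standard normal mean is $j/N$. The procedure has five steps.

\medskip
\textbf{Step 1:} For $J\subset\{1,\dots,n\}$, let $v(J)$ be the orthogonal projection of $v$ onto $\{a:W'a=0,\ a_i=0\text{ for }i\in J\}$, and let $S_J=v(J)'y$. This is the score recomputed without the observations in $J$. Form a graph by joining $i\ne j$ when $|M_{ij}|>d^{-2}$. Let $\chi(J)=1$ if every connected component of the subgraph induced by $J$ has at most two vertices, and $\chi(J)=0$ otherwise.

\textbf{Step 2:} For $0<j<N$, choose a polynomial $p_j(s,\tau)$ of total degree at most $d$, not depending on the data, such that $\|p_j\|\le N^2$ and
\begin{equation}\label{eq:stein}
\big\|\,s\,p_j-\tau\,\partial_sp_j-\{\psi_j(s/\sqrt\tau)-j/N\}\big\|\le N^{-4}.
\end{equation}
Such polynomials exist for all large $n$ (Lemma \ref{lem:poly}). Let $P_j(y)=p_j(S,Q)$, which is a polynomial in $y$ of degree at most $2d$.

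\textbf{Step 3:} Let $y^K$ be $y$ with the coordinates in $K$ set to zero. For a function $P$ of $y$, define
\[
D_IP=\sum_{K\subset I}(-1)^{|K|}P(y^K),\qquad
\Delta_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\chi(J)S_J,
\]
and $\D_kP=\sum_{|I|\le k}\Delta_I\,D_IP$. Compute $C_j=\D_kP_j$ for $0<j<N$, and set $C_0=C_N=0$.

\textbf{Step 4:} Check whether
\begin{equation}\label{eq:check}
|C_j-\{\psi_j(t_n)-j/N\}|\le N^{-3}\qquad\text{for all }0<j<N.
\end{equation}
If not, set $\pi_n=\Phi(t_n)$. If so, let $F$ be the piecewise linear function on $[0,1]$ with
\[
F(j/N)=j/N+(1-1/N)C_j .
\]
It is strictly increasing, as shown in Appendix \ref{app:upper}. Draw an independent uniform variable $\eta$ on $[0,1]$ and set $\pi_n=F^{-1}(\eta)$.

\textbf{Step 5:} Report the $p$-value $1-\pi_n$ against $\beta>\beta_0$, or $2\min\{\pi_n,1-\pi_n\}$ against $\beta\neq\beta_0$. Reject when it is at most the nominal level $\alpha$.

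\medskip
\textbf{Comment 1.} For a polynomial $P$, let $P_{[J]}$ be the sum of its monomials whose set of variables is exactly $J$. Then $D_IP=\sum_{J\supset I}P_{[J]}$, while $\sum_{I\subset J}\Delta_I=\chi(J)S_J$. The untruncated operator $\D=\D_n$ therefore satisfies
\[
\D P=\sum_J\chi(J)\,S_J\,P_{[J]}.
\]
Under $H_0$, with independent mean-zero errors, $S_J=v(J)'u$ has mean zero and is independent of $P_{[J]}$. Hence, whenever the moments exist,
\begin{equation}\label{eq:zero}
E[\D P]=0\qquad\text{for every design and every }\gamma .
\end{equation}
The simplest case is $\D S=S^2-Q$, for which (\ref{eq:zero}) is the unbiasedness of the cross-fit estimator. The main work is to show that $\D[p(S,Q)]$ is close to $Sp-Q\,\partial_sp$, even when the degree of $p$ is a small power of $n$.

\textbf{Comment 2.} Deleting observations to obtain unbiased products is the method of Kline, Saggio and S{\o}lvsten (2020) and of Anatolyev and S{\o}lvsten (2023), who delete three. Here the deleted sets can be large, but only pairs need to be well behaved, because $\chi$ discards the troublesome sets. The expression $sp-\tau\partial_sp$ is Stein's operator. Its link with discrete divergence operators resembling $\D$ is known when there are no nuisance parameters; see Nourdin, Peccati and Reinert (2010).

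\textbf{Comment 3.} For fixed $k$, the procedure uses $O(n^k)$ regressions. For $k\ge2d$ we have $\D_kP_j=\D P_j$, and the number of regressions is superpolynomial. With the exponents above the guarantees apply only to extremely large samples, and we report no simulations.

\section{Asymptotic Theory}

Let $b_n\ge1$ be a sequence with $\log b_n=o(\log n)$, such as a constant or a power of $\log n$. It need not be known. Appendix \ref{app:ass} discusses the following conditions.

\begin{assumption}\label{a1}
The errors are independent, $E[u_i]=0$ and $E[\exp(|u_i|/b_n)]\le2$ for all $i$, and $\sigma^2\ge1/b_n$.
\end{assumption}

\begin{assumption}\label{a2}
$\max_i|\mu_i|\le b_n$ and $\max_i|v_i|\le b_n/\sqrt n$.
\end{assumption}

\begin{assumption}[Leave-two-out]\label{a3}
For every $J$ with one or two elements, the nonzero eigenvalues of $M_{JJ}$ are at least $1/b_n$.
\end{assumption}

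\begin{theorem}\label{th:upper}
Let $c=10^{-4}$. There is an $n_0$, depending only on $\psi$ and the sequence $(b_n)$, such that the following hold for all $n\ge n_0$ and all $k\ge1$.

(a) If Assumptions \ref{a1}--\ref{a3} and $H_0$ hold, then for every Borel set $T\subset[0,1]$,
\[
\big|\Pr[\pi_n\in T]-\mathrm{Leb}(T)\big|\le n^{-ck}+\exp(-n^c).
\]
If $k\ge2d$, the term $n^{-ck}$ can be omitted.

(b) For every data set and every $\eta\in[1/N,1-1/N]$, we have $|\pi_n-\Phi(t_n)|\le2/N$.
\end{theorem}

With $k=2d$, part (a) bounds the error in rejection probability by $\exp(-n^c)$, for one- and two-sided tests at all levels. The same bound holds for the coverage error of the confidence set obtained by inverting the test. Any given polynomial order is attained with a fixed $k$.

Part (b) involves no model. It implies that the test has the same limiting power as the $t$-test against any sequence of alternatives along which $t_n$ diverges or has a continuous limit distribution.

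We next show that the condition on pairs cannot be dropped. Let $n=2G$, and consider $G$ matched pairs in which the first member is treated:
\begin{equation}\label{eq:pairs}
y_{g1}=\beta+\theta_g+u_{g1},\qquad y_{g2}=\theta_g+u_{g2},\qquad \sum_{g=1}^G\theta_g=0 .
\end{equation}
The controls are $G-1$ contrasts of pair dummies. Here $Mx=x$, $S=G^{-1/2}\sum_gy_{g1}$, and $M_{ii}=1/2+1/n$. Let $\mathcal P_n$ be the set of null distributions under which the outcomes are independent, take values $\pm1$, and have means $\theta_g\in[-1/2,1/2]$ that sum to zero. Assumptions \ref{a1} and \ref{a2} hold on $\mathcal P_n$ with constant $b_n$, and so does Assumption \ref{a3} for single observations. For a matched pair $J$, however, the eigenvalues of $M_{JJ}$ are $1$ and $2/n$.

\begin{theorem}\label{th:lower}
Fix $\alpha\in(0,1)$. In design (\ref{eq:pairs}), let $\varphi_n^\circ$ be the infeasible one-sided test $1\{S/\sigma>\Phi^{-1}(1-\alpha)\}$ or the infeasible two-sided test $1\{|S|/\sigma>\Phi^{-1}(1-\alpha/2)\}$. Let $\varphi_n(y)\in[0,1]$ be the rejection probability of any possibly randomized test such that $\sup_{\mathcal P_n}E|\varphi_n-\varphi_n^\circ|\to0$. Then, for some $c_\alpha>0$ and all large even $n$,
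\[
\sup_{\mathcal P_n}|E[\varphi_n]-\alpha|\ \ge\
\begin{cases}c_\alpha\, n^{-1/2}&\text{in the one-sided case,}\\ c_\alpha\, n^{-1}&\text{in the two-sided case.}\end{cases}
\]
\end{theorem}

Theorem \ref{th:lower} covers every test that compares a consistently studentized OLS estimator with a critical value converging in probability to the normal one, along all sequences in $\mathcal P_n$. This includes any first-order valid percentile-$t$ bootstrap, iterated or not, with a diverging number of draws. If the treated member of each pair is chosen by a fair coin, design (\ref{eq:pairs}) satisfies the assumptions of Li (2025). Those assumptions alone therefore cannot yield a refinement, for that bootstrap or any equivalent test. This is a worst-case statement, and it does not conflict with good performance in particular designs.

The two theorems also identify a sharp leverage threshold under Assumptions \ref{a1} and \ref{a2}. Over designs with leverages at most a constant $h<1/2$, an error of $\exp(-n^c)$ is attainable. Over designs with leverages at most $1/2$, tests equivalent to the $t$-test cannot improve on the classical orders.

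\section{Conclusion}

Under a leave-two-out condition and bounds on tails, means and score weights, many covariates and heteroskedasticity of unknown form place no limit on the order of accuracy of a randomized test equivalent to the $t$-test. Under the leave-one-out condition alone, they can rule out every refinement. Two questions remain open. Our procedure, like the cross-fit estimator, is not invariant to $\gamma$, and we do not know the best accuracy when $\gamma$ is unrestricted. It would also be useful to learn whether a version with small $k$ and low-degree polynomials performs well at realistic sample sizes.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236.
\item Bagby, T., L. Bos and N. Levenberg (2002). Multivariate simultaneous approximation. \emph{Constructive Approximation} 18.
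\item Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27.
\item Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{Journal of the American Statistical Association} 83.
\item Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113.
\item Chen, L. H. Y., L. Goldstein and Q.-M. Shao (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Djogbenou, A. A., J. G. MacKinnon and M. {\O}. Nielsen (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics} 212.
\item El Karoui, N. and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{Journal of Machine Learning Research} 19.
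\item Gafarov, B. and T. Ura (2026). Refined cluster robust inference. arXiv:2603.24786.
\item Gossner, O. and K. H. Schlag (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. \emph{Journal of Econometrics} 177.
\item Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.
\item Hall, P. and M. A. Martin (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75.
\item Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{Journal of the American Statistical Association} 117.
\item Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\item Lei, L. and P. J. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
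\item Li, W. (2025). Wild bootstrap inference for linear regressions with many covariates. arXiv:2506.20972.
\item Liu, R. Y. (1988). Bootstrap procedures under some non-i.i.d.\ models. \emph{Annals of Statistics} 16.
\item Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Annals of Statistics} 21.
\item Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4.
\item Nourdin, I., G. Peccati and G. Reinert (2010). Stein's method and stochastic analysis of Rademacher functionals. \emph{Electronic Journal of Probability} 15.
\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18.
\end{list}}

\newpage
\appendix
\begin{center}{\Large Supplementary Appendix}\end{center}

Appendix \ref{app:ass} discusses the assumptions, and Appendices \ref{app:upper} and \ref{app:lower} prove the two theorems. The letter $C$ denotes a constant that may change between occurrences and does not depend on $n$, $k$, the design or the error distributions. All inequalities are asserted for sufficiently large $n$.

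\section{Discussion on Assumptions}\label{app:ass}

Assumption \ref{a1} allows skewed and discrete errors. Some tail restriction is needed for any nontrivial inference on a mean (Bahadur and Savage, 1956).

Assumption \ref{a2} strengthens the conditions $\max_i|\mu_i|=o(\sqrt n)$ and $\max_i|v_i|=o(1)$ used for first-order validity. Suppose that $x=W\delta+V$, where the $V_i$ are independent, centered and uniformly subexponential with variances bounded below, and that $\limsup q_n/n<1$. The rows of $M$ have norm at most one, so $\max_i|(MV)_i|=O_p(\log n)$, while $|MV|^2$ is of exact order $n$ in probability. The bound on $v$ then holds with probability tending to one.

Assumption \ref{a3} allows zero eigenvalues, and in particular observations with leverage one. It holds in each of the following cases.

\emph{Leverages at most $h<1/2$.} The matrix $I-M_{JJ}$ is positive semidefinite with trace at most $2h$, so the eigenvalues of $M_{JJ}$ are at least $1-2h$.

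\emph{Gaussian controls with $\limsup q_n/n<1$.} If the $w_i$ are i.i.d.\ centered Gaussian with nonsingular covariance, then $a'Ma$ has a beta distribution with mean $1-q_n/n$ for each unit vector $a$. Its exponential concentration and polarization give $\max_{i,j}|M_{ij}-(1-q_n/n)1\{i=j\}|=o_p(1)$. The assumption holds with probability tending to one.

\emph{One-way fixed effects.} The eigenvalues have the form $1$, $1-1/m$ or $1-2/m$, where $m$ is a group size. The nonzero ones are at least $1/3$.

\emph{Two-way fixed effects with small diameter.} View the observations as edges of a bipartite multigraph whose components have diameter at most $\ell$. The range of $M$ is its cycle space. The fundamental cycles of a breadth-first forest span this space, have entries in $\{0,\pm1\}$, and have at most $2\ell+1$ edges. Their restrictions to $J$ contain a basis of the range of $M_{JJ}$, and only finitely many such bases are possible when $|J|\le2$. So each unit vector $a$ in that range extends to a vector in the range of $M$ with squared norm at most $C\ell$. The least squared norm of an extension is $a'M_{JJ}^{+}a$. Thus the assumption holds when $\ell=n^{o(1)}$.

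\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

We use throughout that $\sqrt n\ge N^{1500}$ and that $b_n$ and $\log n$ are $N^{o(1)}$. We also use Markov's inequality for polynomials: if $f$ has degree at most $L$ on an interval of length $\ell$, then $\sup|f'|\le(2L^2/\ell)\sup|f|$. It extends to vector-valued $f$ by taking inner products. In particular, if $p$ has degree at most $d$, then
\begin{equation}\label{eq:markov}
\|\partial_s^i\partial_\tau^jp\|\le d^{2(i+j)}\|p\|.
\end{equation}

\subsection{The polynomials in Step 2}

\begin{lemma}\label{lem:poly}
The polynomials $p_j$ in Step 2 exist.
\end{lemma}

\begin{proof}
Let $g$ be the bounded solution of $tg(t)-g'(t)=\psi_j(t)-j/N$. By Lemma 2.4 of Chen, Goldstein and Shao (2011), each of $g$, $g'$ and $g''$ is bounded by $2\sup|\psi_j'|\le CN$. Put $f(s,\tau)=\tau^{-1/2}g(s/\sqrt\tau)$. Then
\[
sf-\tau\partial_sf=\psi_j(s/\sqrt\tau)-j/N,\qquad \|f\|\le CN^{3/2}.
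\]
After $\mathcal R$ is mapped affinely onto $[-1,1]^2$, the chain rule bounds the $C^2$ norm of $f$ by $CA^2N^7$.

We apply the simultaneous form of Jackson's theorem (Bagby, Bos and Levenberg, 2002). It gives a polynomial of degree at most $d$ that approximates a $C^2$ function on the square within $Cd^{-2}$ times its $C^2$ norm, and whose gradient approximates the gradient within $Cd^{-1}$ times that norm. In the original variables,
\[
\|f-p_j\|\le CA^2N^7d^{-2},\qquad \|\partial_s(f-p_j)\|\le CAN^7d^{-1}.
\]
Hence $\|p_j\|\le N^2$, and the left side of (\ref{eq:stein}) is at most $CA^3N^7d^{-2}+CAN^8d^{-1}\le CN^{-5}$.
\end{proof}

\subsection{Reduction to bounded errors}

From here until the proof of part (b), we assume $H_0$ and Assumptions \ref{a1}--\ref{a3}. Let $\bar u_i=u_i1\{|u_i|\le\sqrt N\}$ and $m_i=E[\bar u_i]$. Then
\[
\Pr[\bar u_i\neq u_i]\le2e^{-\sqrt N/b_n},\qquad |m_i|\le2b_ne^{-\sqrt N/(2b_n)}.
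\]
Independently for each $i$, with probability $|m_i|/(|m_i|+\sqrt N)$, replace $\bar u_i$ by $-\sqrt N\,\mathrm{sign}(m_i)$. The resulting errors are independent, have mean zero, and are bounded by $\sqrt N$. They all equal the original errors except on an event of probability at most $\exp(-N^{1/3})$, and each variance changes by at most $1/N$. At a cost of $\exp(-N^{1/3})$ in part (a), we may therefore assume
\[
|u_i|\le\sqrt N,\qquad |y_i|\le N,\qquad 2/N\le\sigma^2\le N/2 .
\]

Write $Q=y'By$, where $B=(\Lambda M+M\Lambda)/2$ and $\Lambda=\mathrm{diag}(v_i^2/M_{ii})$. Then
\[
\|B\|_{\mathrm{op}}\le N/n,\qquad |y|\le N\sqrt n,\qquad |By|\le N^2/\sqrt n .
\]
Let $P=p(S,Q)$ with $p$ of degree at most $d$. On $[-N,N]^n$ we have $|S|\le N\sqrt n$ and $|Q|\le N^3$. Expanding $p$ around $(0,1)$ and using (\ref{eq:markov}) gives $|P|\le n^{Cd}\|p\|$ there. Since $D_IP=0$ for $|I|>2d$, and $|S_J|\le|y|$,
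\begin{equation}\label{eq:crude}
\sum_I|D_IP|\le n^{Cd}\|p\|,\qquad |\D P|\le n^{Cd}\|p\|.
\end{equation}

Let $L=d^3$. Let $\Xi_J$ be the diagonal matrix indicating $J$, and put $T_J=M-M\Xi_JM$. This is a positive semidefinite contraction whose range lies in that of $M$. Define
\[
\mathcal E=\big\{1/N\le Q\le N,\ \text{ and }\ |y'T_U^Lv|\le A\text{ for all }U\text{ with }|U|\le2d\big\}.
\]
Taking $U=\emptyset$ shows that $(S,Q)\in\mathcal R$ on $\mathcal E$.

We have $y'T_U^Lv=u'T_U^Lv$ and $|T_U^Lv|\le1$. By Hoeffding's inequality, each of these at most $(n+1)^{2d}$ constraints fails with probability at most $2\exp(-A^2/(2N))=2\exp(-Nd/2)$.

Next, $Q-\sigma^2=(u'Bu-E[u'Bu])+2\mu'Bu$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) bounds the probability that the first term exceeds $a$ in absolute value by
\[
2\exp\Big(-C^{-1}\min\Big\{\frac{a^2}{N^2\|B\|_F^2},\ \frac{a}{N\|B\|_{\mathrm{op}}}\Big\}\Big).
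\]
Use $a=1/(2N)$ and $\|B\|_F^2\le N^2/n$, and apply Hoeffding's inequality to the second term. This gives $\Pr[|Q-\sigma^2|>1/N]\le4\exp(-n/(CN^7))$. Altogether,
\begin{equation}\label{eq:good}
\Pr[\mathcal E^c]\le\exp(-Nd/3).
\end{equation}

\subsection{Expansion of the leave-out operator}

The next lemma will control the combined effect of all deletions of a given size. The use of Markov's inequality for polynomials bounded on the cube follows Nisan and Szegedy (1994).

\begin{lemma}\label{lem:cube}
Let $V:\mathbb R^n\to\mathbb R^n$ be a multilinear polynomial of degree at most $L$, with $|V|\le1$ on $\{0,1\}^n$. Its homogeneous part of degree $r$ satisfies
\[
|V^{[r]}(z)|\le(32L^2|z|_\infty)^r\qquad\text{for all }z\in\mathbb C^n .
\]
\end{lemma}

\begin{proof}
By multilinearity, $|V|\le1$ on $[0,1]^n$. Write $z=|z|_\infty\sum_{l=0}^3\mathrm i^lz^{(l)}$ with $z^{(l)}\in[0,1]^n$. The polynomial $f(t)=V(\sum_lt_lz^{(l)})$ is bounded by one on $[0,1/4]^4$. By Markov's inequality, its partial derivatives of order $r$ at zero have norm at most $(8L^2)^r$. Its homogeneous part of degree $r$ therefore has norm at most $(8L^2\sum_l|t_l|)^r/r!$ for complex $t$. Take $t_l=\mathrm i^l|z|_\infty$.
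\end{proof}

\begin{lemma}\label{lem:main}
On $\mathcal E$, for every $p$ of degree at most $d$ and every $k\ge1$, the polynomial $P=p(S,Q)$ satisfies
\begin{align}
|\D P-\D_kP|&\le N^{-k-80}\|p\|,\label{eq:tail}\\
|\D_1P-\{Sp(S,Q)-Q\,\partial_sp(S,Q)\}|&\le N^{-80}\|p\|.\label{eq:lead}
\end{align}
\end{lemma}

\begin{proof}
Fix $y$ in $\mathcal E$. We may assume $k\le2d$. Write $z_I=\prod_{i\in I}z_i$.

\emph{(i) Polynomial approximation of the leave-out scores.}
Suppose $\chi(J)=1$ and $|J|\le2d$. Then $M_{JJ}$ is the sum of a block-diagonal matrix, with blocks of size at most two given by the components of $J$, and a matrix of norm at most $2d\cdot d^{-2}$. A null vector $a$ of a block, extended by zeros, has $a'Ma=0$ and hence $Ma=0$. So the null space of the block-diagonal matrix is contained in that of $M_{JJ}$. On its orthogonal complement, Assumption \ref{a3} bounds the quadratic form of $M_{JJ}$ below by $1/b_n-2/d\ge1/d$. Thus the nonzero eigenvalues of $M_{JJ}$ are at least $1/d$.

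These are also the nonzero eigenvalues of $M\Xi_JM$. On the range of $M$, the matrix $T_J$ therefore fixes the vectors that vanish on $J$, and its other eigenvalues lie in $[0,1-1/d]$. Hence
\begin{equation}\label{eq:alt}
|T_J^Lv-v(J)|\le e^{-L/d}=e^{-d^2}.
\end{equation}

By M\"obius inversion, $\chi(J)=\sum_{U\subset J}c_U$, where $c_U=\sum_{J\subset U}(-1)^{|U\setminus J|}\chi(J)$. We have $c_\emptyset=1$ and $|c_U|\le2^{|U|}$. Let $V_U$ be the multilinear polynomial that equals $T_{J\cup U}^Lv$ at the indicator vector of each $J$. It does not involve the variables in $U$. Since $T_J$ is affine in the indicator of $J$, Lemma \ref{lem:cube} applies to $V_U$. Define the multilinear polynomial
\begin{equation}\label{eq:sz}
\sum_I\tilde\Delta_Iz_I=\sum_{|U|\le2d}c_U\,z_U\,y'V_U(z),
\end{equation}
whose degree is at most $L+2d\le2d^3$. At the indicator of a set $J$ with $|J|\le2d$, it equals $\chi(J)\,y'T_J^Lv$. By (\ref{eq:alt}), $|\tilde\Delta_I-\Delta_I|\le2^{2d}|y|e^{-d^2}$ for $|I|\le2d$. By (\ref{eq:crude}), replacing $\Delta_I$ with $\tilde\Delta_I$ changes $\D P$, $\D_kP$ and $\D_1P$ by at most
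\[
n^{Cd}e^{-d^2}\|p\|\le N^{-2d-90}\|p\|.
\]
We make this replacement from now on.

\emph{(ii) The discarded sets.}
If $U$ has a component with at most two vertices, then $\chi(J)$ for $J\subset U$ does not depend on whether $J$ contains a given vertex of that component. In that case $c_U=0$. Since $\sum_jM_{ij}^2\le1$, the graph has degree at most $d^4$. Traversing a spanning tree shows that there are at most $nd^{8l}$ connected sets of size $l$. With $\rho=d^4/\sqrt n$, it follows that
\begin{equation}\label{eq:clusters}
\sum_{U\ne\emptyset}|c_U|\rho^{|U|}\le\exp\Big(n\sum_{l\ge3}(2d^8\rho)^l\Big)-1\le\frac{Cd^{36}}{\sqrt n}.
\end{equation}
This is small because the sum starts at $l=3$. It is the reason for assuming that pairs are well behaved.

\emph{(iii) Exponentials.}
Let $\lambda,\nu\in\mathbb C$ with $|\lambda|,|\nu|\le d^3$. Take a spectral decomposition $B=\sum_l\kappa_le_le_l'$, and put $\omega=\sum_l(2\nu\kappa_l)^{1/2}\epsilon_le_l$ with independent standard normal $\epsilon_l$. Then $E_\omega[e^{a'\omega}]=e^{\nu a'Ba}$ for real $a$. Define
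\[
\xi_i=y_i\{\lambda v_i+2\nu(By)_i-\omega_i\},\qquad z_i=1-e^{-\xi_i}.
\]
We have
\[
Q(y^K)=Q-2\sum_{i\in K}y_i(By)_i+\sum_{i,j\in K}B_{ij}y_iy_j .
\]
Replacing $y$ by $y^K$ therefore multiplies $e^{\lambda S+\nu Q}$ by $E_\omega[\prod_{i\in K}e^{-\xi_i}]$, and so
\begin{equation}\label{eq:symbol}
D_Ie^{\lambda S+\nu Q}=e^{\lambda S+\nu Q}\,E_\omega[z_I].
\end{equation}

The real and imaginary parts of $\omega_i$ are Gaussian with variance at most $2d^3N/n$. For $r=2d^3$, this gives $\|\xi_i\|_{L^{2r}}\le Cd^3N^3/\sqrt n$ and $\|e^{|\xi_i|}\|_{L^{2r}}\le C$. Now use $|z_i|\le|\xi_i|e^{|\xi_i|}$, the bound $n^{1/r}\le2$, and monotonicity of $L^r$ norms. We obtain
\begin{equation}\label{eq:zmom}
E_\omega[|z|_\infty^r]\le(\rho/N)^r\qquad\text{for }1\le r\le2d^3 .
\end{equation}

Let $h_k(\lambda,\nu)=\sum_{|I|>k}\tilde\Delta_IE_\omega[z_I]$. It collects from (\ref{eq:sz}) the terms $c_Uz_U\,y'V_U^{[r]}(z)$ with $|U|+r>k$. For $r=0$, we use $|y'V_U(0)|=|y'T_U^Lv|\le A$, which holds on $\mathcal E$. For $r\ge1$, we use Lemma \ref{lem:cube}. Since $L^2\rho=d^{10}/\sqrt n$, (\ref{eq:clusters}) and (\ref{eq:zmom}) give
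\begin{align*}
N^k|h_k|&\le|y|\sum_{r\ge2}(32L^2\rho)^r+\sum_{U\ne\emptyset}|c_U|\rho^{|U|}\Big(A+|y|\sum_{r\ge1}(32L^2\rho)^r\Big)\\
&\le\frac{CNd^{20}}{\sqrt n}+\frac{CNd^{46}}{\sqrt n}\le N^{-90}.
\end{align*}

The terms with $|I|\le1$ come only from $U=\emptyset$. Put $a_i=v_i\tilde u_i/M_{ii}$, so that $|a|\le N^2$ and $\sum_ia_iv_iy_i=Q$. The $i$th column of $M$ is an eigenvector of $T_{\{i\}}$ with eigenvalue $1-M_{ii}$, and its orthogonal complement in the range of $M$ is fixed. Hence
\[
\tilde\Delta_\emptyset=S,\qquad \tilde\Delta_{\{i\}}=-a_i\{1-(1-M_{ii})^L\},
\]
where $(1-M_{ii})^L\le e^{-d^2}$ whenever $a_i\neq0$. Also,
\begin{align*}
E_\omega[z_i]&=1-\exp\{-\lambda v_iy_i-2\nu y_i(By)_i+\nu B_{ii}y_i^2\}\\
&=\lambda v_iy_i+2\nu y_i(By)_i+O(\rho^2).
\end{align*}
By the Cauchy--Schwarz inequality, the function $h_0=\sum_{|I|\le1}\tilde\Delta_IE_\omega[z_I]-(S-\lambda Q)$ satisfies
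\[
|h_0|\le2d^3N|a|\,|By|+C\sqrt n\,|a|\,(\rho^2+e^{-d^2})\le N^{-90}.
\]

\emph{(iv) From exponentials to polynomials.}
For fixed $y$, the operator $D_I$ acts on functions of $(S,Q)$ as a finite linear combination of translations. By (\ref{eq:symbol}), $E_\omega[z_I]$ is the same combination of the corresponding exponentials, so it is entire in $(\lambda,\nu)$. Taylor's formula for polynomials then gives
\begin{align*}
\sum_{|I|>k}\tilde\Delta_ID_IP&=h_k(\partial_s,\partial_\tau)p,\\
\sum_{|I|\le1}\tilde\Delta_ID_IP&=Sp-Q\,\partial_sp+h_0(\partial_s,\partial_\tau)p,
\end{align*}
with the right sides evaluated at $(S,Q)\in\mathcal R$. For $l\in\{0,k\}$, Cauchy's estimate bounds the coefficient of $\lambda^i\nu^j$ in $h_l$ by $N^{-l-90}d^{-3(i+j)}$. Together with (\ref{eq:markov}), this yields $|h_l(\partial_s,\partial_\tau)p|\le4N^{-l-90}\|p\|$. Adding the error from (i) proves (\ref{eq:tail}) and (\ref{eq:lead}).
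\end{proof}

\subsection{Completion of the proof}

Suppose that (\ref{eq:check}) holds. With $\psi_0=0$ and $\psi_N=1$, we have
\begin{equation}\label{eq:F}
\big|F(j/N)-j/N^2-(1-1/N)\psi_j(t_n)\big|\le N^{-3},\qquad 0\le j\le N .
\end{equation}
Since $\psi_j$ is nondecreasing in $j$, successive values of $F$ increase by at least $N^{-2}-2N^{-3}>0$. Thus $F$ is a strictly increasing cdf, and it is the conditional cdf of $\pi_n$ given the data.

\emph{Part (a).} Define $F^\circ$ in the same way as $F$, but with $\D P_j$ in place of $C_j$, and whether or not (\ref{eq:check}) holds. By (\ref{eq:zero}), the slope of $F^\circ$ on each interval of the grid has mean one. Together with (\ref{eq:crude}), this gives
\[
E\Big[\int_TdF^\circ\Big]=\mathrm{Leb}(T),\qquad \Big|\int_TdF^\circ\Big|\le n^{Cd}.
\]
On $\mathcal E$, Lemma \ref{lem:main} and (\ref{eq:stein}) bound the left side of (\ref{eq:check}) by $N^{-4}+3N^{-78}$, so the check is passed. Moreover, by (\ref{eq:tail}), on $\mathcal E$
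\[
\Big|\Pr[\pi_n\in T\mid y]-\int_TdF^\circ\Big|\le2N\cdot N^{-k-78}\le N^{-k},
\]
and the difference is zero if $k\ge2d$. Take expectations, use (\ref{eq:good}), and add the cost of truncating the errors:
\[
|\Pr[\pi_n\in T]-\mathrm{Leb}(T)|\le N^{-k}1\{k<2d\}+n^{Cd}e^{-Nd/3}+\exp(-N^{1/3}).
\]
The last two terms sum to at most $\exp(-n^c)$, and $N\ge n^c$. This proves (a).

\emph{Part (b).} If (\ref{eq:check}) fails, then $\pi_n=\Phi(t_n)$. Otherwise, (\ref{eq:F}) gives $F(j/N)<1/N$ for $j\le N\Phi(t_n)-1/2$, and $F(j/N)>1-1/N$ for $j\ge N\Phi(t_n)+1/2$. For $\eta\in[1/N,1-1/N]$, it follows that $|F^{-1}(\eta)-\Phi(t_n)|\le3/(2N)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Let $m=3$ in the one-sided case and $m=4$ in the two-sided case. We construct two mixtures $\Pi_0,\Pi_1$ of distributions in $\mathcal P_n$ such that $|\int\varphi_n\,d(\Pi_1-\Pi_0)|$ is at least a constant times $G^{1-m/2}$. This proves the theorem, because that difference is at most $2\sup_{\mathcal P_n}|E[\varphi_n]-\alpha|$. The mixtures match moments of the pair effects, a device familiar from Lepski, Nemirovski and Spokoiny (1999).

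\subsection{The two mixtures}

Let $\so$ be the uniform distribution on $\{\pm1\}^2$. Let $\sa$ and $\sbb$ be the signed measures with densities $y_1+y_2$ and $y_1y_2$ relative to $\so$. A pair with effect $\theta$ has distribution
\[
f_\theta=\so+\theta\sa+\theta^2\sbb .
\]
We treat $\so,\sa,\sbb$ as commuting symbols. A monomial of degree $G$ stands for the corresponding product measure, averaged over all permutations of the pairs. In particular, $\prod_gf_{\theta_g}$ is a mixture of members of $\mathcal P_n$ whenever $|\theta_g|\le1/2$ and $\sum_g\theta_g=0$.

For $e\in\{0,1\}$, let $\theta_{e,l}=\frac12\cos((2l+e)\pi/m)$ for $l=1,\dots,m$, and let $A_e=\prod_lf_{\theta_{e,l}}$. Write powers of the cosine as sums of exponentials. This shows that both lists sum to zero, that their power sums agree below order $m$, and that their $m$th power sums differ by some $\delta\ne0$ (list $1$ minus list $0$).

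Give $\sa$ weight one and $\sbb$ weight two, and expand
\[
\log(1+\theta\sa+\theta^2\sbb)=\sum_{r\ge1}\theta^rL_r(\sa,\sbb).
\]
Each $L_r$ is homogeneous of weight $r$, and
\[
L_3=\tfrac13\sa^3-\sa\sbb,\qquad L_4=-\tfrac14\sa^4+\sa^2\sbb-\tfrac12\sbb^2 .
\]
Setting $\so=1$, we have $A_e=\exp(\sum_rL_r\sum_l\theta_{e,l}^r)$ as a formal series. Therefore
\begin{equation}\label{eq:Adiff}
A_1-A_0=\sum_{\substack{i+j\le m\\ i+2j\ge m}}\kappa_{ij}\,\so^{m-i-j}\sa^i\sbb^j,
\qquad\text{with}\quad \sum_{i+2j=m}\kappa_{ij}\,\sa^i\sbb^j=\delta L_m .
\end{equation}

Let $K=\lfloor G/(m+3)\rfloor$ and $K'=G-(m+2)K\ge K$. Fix a smooth probability density $\varpi$ supported inside $(0,1)$, and let $\varpi_R$ be probabilities on the integers proportional to $\varpi(R/K)$. Put
\[
H=\sum_{R=0}^K\varpi_R\,(f_{1/2}f_{-1/2})^R\,\so^{2(K-R)},\qquad \Pi_e=A_e^K\,H\,\so^{K'} .
\]
Both $\Pi_e$ are mixtures of members of $\mathcal P_n$, and
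\begin{equation}\label{eq:tele}
\Pi_1-\Pi_0=(A_1-A_0)\,H\,\so^{K'}\sum_{l=0}^{K-1}A_1^lA_0^{K-1-l}.
\end{equation}

\subsection{Small changes to a test have little effect}

We claim that every statistic $Y$ satisfies
\begin{equation}\label{eq:key}
\Big|\int Y\,d(\Pi_1-\Pi_0)\Big|\le CG^{1-m/2}\sup_{\mathcal P_n}E[Y^2]^{1/2}.
\end{equation}
Let $\zeta=f_{1/2}f_{-1/2}-\so^2$. Expanding the product gives
\[
\so\sbb=2\zeta+\tfrac12\sa^2-\tfrac18\sbb^2 .
\]
Insert (\ref{eq:Adiff}) into (\ref{eq:tele}). In each term, take $j$ factors from $\so^{K'}$ and apply the last identity to $(\so\sbb)^j$. This writes $\Pi_1-\Pi_0$ as a sum of at most $CK$ terms, with bounded coefficients, of the form
\[
A_1^lA_0^{K-1-l}\cdot(\zeta^rH)\cdot(\so^{K''-s}\,\mathsf m).
\]
Here $\mathsf m$ is a product of $s$ factors from $\{\sa,\sbb\}$, the integers $r$ and $s$ are bounded, $K''\ge K/2$, and $2r+s=i+2j\ge m$.

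Multiplying $H$ by $\zeta$ replaces its weights by $\varpi_{R-1}-\varpi_R$ and adds two pairs. Thus $\zeta^rH$ is a signed combination of products of $f_\theta$'s whose effects sum to zero. Since $\varpi$ is smooth, the absolute weights sum to at most $CK^{-r}$.

After symmetrization over its $K''$ pairs, $\so^{K''-s}\mathsf m$ has a density relative to $\so^{K''}$. That density is an average, over the $s$-subsets of these pairs, of functions bounded by $2^s$. The functions are orthogonal because $\sa$ and $\sbb$ have total mass zero. So the density has $L^2$ norm at most $2^s\binom{K''}{s}^{-1/2}\le CK^{-s/2}$.

Replacing $\so^{K''-s}\mathsf m$ by $\so^{K''}$ gives distributions in $\mathcal P_n$. By the Cauchy--Schwarz inequality, each term therefore contributes at most $CK^{-r-s/2}\sup_{\mathcal P_n}E[Y^2]^{1/2}$. Summing over the terms proves (\ref{eq:key}).

\subsection{The $t$-test separates the mixtures}

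Let $z$ be the normal critical value, and let $h$ be the indicator of the rejection region $\{t>z\}$ or $\{|t|>z\}$. For small $\varepsilon>0$, let $h_\varepsilon$ be smooth, take values in $[0,1]$, and equal $h$ outside an $\varepsilon$-neighbourhood of the boundary of that region. Put
\[
\bar Q=1-G^{-1}\sum_gy_{g1}y_{g2}.
\]
Uniformly on $\mathcal P_n$, the ratio $S/\sigma$ is asymptotically standard normal and $\bar Q-\sigma^2\to0$ in probability, where $\sigma^2=1-G^{-1}\sum_g\theta_g^2\in[3/4,1]$. Choose $\Gamma:\mathbb R^2\to[0,1]$ with bounded derivatives of all orders such that $\Gamma(s,\tau)=h_\varepsilon(s/\sqrt\tau)$ for $\tau\in[1/2,2]$. The test $\tilde\varphi_n=\Gamma(S,\bar Q)$ then satisfies
\begin{equation}\label{eq:close}
\limsup_n\ \sup_{\mathcal P_n}E[(\varphi_n-\tilde\varphi_n)^2]\le C\varepsilon .
\end{equation}

Integrating one pair against $\sa$ takes a finite difference of $\Gamma$ in its first argument, equal to $G^{-1/2}$ times a local average of $\partial_s\Gamma$. Integrating one pair against $\sbb$ gives $-G^{-1}$ times a local average of $\partial_\tau\Gamma$. In (\ref{eq:tele}), a factor $\sa^i\sbb^j$ therefore produces
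\[
G^{-(i+2j)/2}\big\{E[\partial_s^i(-\partial_\tau)^j\Gamma(\sigma Z,\sigma^2)]+o(1)\big\},
\]
where $Z$ is standard normal and $\sigma^2$ is determined by the effects of the other pairs. The remainder is uniform in those effects, and terms with $i+2j>m$ are negligible.

For bounded $f$, define
\[
\ell(f)=L_m(\partial_s,-\partial_\tau)\,E\big[f\big((s+Z)/\sqrt\tau\big)\big]\Big|_{s=0,\ \tau=1}.
\]
Since $L_m$ has weight $m$, rescaling by $\sigma$ multiplies this quantity by $\sigma^{-m}$. From (\ref{eq:Adiff}) and (\ref{eq:tele}),
\begin{equation}\label{eq:limit}
G^{m/2-1}\int\tilde\varphi_n\,d(\Pi_1-\Pi_0)=\frac{\delta\,\varsigma_n}{m+3}\,\ell(h_\varepsilon)+o(1),
\end{equation}
where $\varsigma_n\ge1$ is an average of values of $\sigma^{-m}$. The functional $\ell(f)$ is the integral of $f$ against a polynomial times $\phi$, so $\ell(h_\varepsilon)\to\ell(h)$ as $\varepsilon\to0$.

In the one-sided case, $E[h((s+Z)/\sqrt\tau)]=\Phi(s-z\sqrt\tau)$, and
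\[
\ell(h)=\Big\{\frac{z^2-1}{3}-\frac{z^2}{2}\Big\}\phi(z)=-\frac{z^2+2}{6}\,\phi(z)\neq0 .
\]
In the two-sided case $z>0$, the expectation is $\Phi(s-z\sqrt\tau)+\Phi(-s-z\sqrt\tau)$, and
\[
\ell(h)=\Big\{-\frac{z^3-3z}{2}-z(1-z^2)-\frac{z+z^3}{4}\Big\}\phi(z)=\frac{z^3+z}{4}\,\phi(z)\neq0 .
\]

Finally, apply (\ref{eq:key}) to $Y=\varphi_n-\tilde\varphi_n$, and combine it with (\ref{eq:close}) and (\ref{eq:limit}). The constant in (\ref{eq:key}) does not depend on $\varepsilon$, so letting $\varepsilon\to0$ gives
\[
\liminf_n\ G^{m/2-1}\Big|\int\varphi_n\,d(\Pi_1-\Pi_0)\Big|\ \ge\ \frac{|\delta\,\ell(h)|}{m+3}>0 .
\]
Since $n=2G$, the theorem follows. \hfill$\blacksquare$

\end{document}
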